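# A SHORT PROOF OF $L^\infty$-LIPSCHITZ STABILITY FOR COERCIVE LINEAR-QUADRATIC PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Tröltzsch concerns coercive linear-quadratic parabolic problems with box-constrained distributed, boundary and initial controls. It states that the solution is Lipschitz continuous in the supremum norm with respect to bounded perturbations of the right-hand sides, the initial value and the linear part of the objective. We prove this theorem by a single truncation of the difference of two optimal controls. The proof needs no bootstrapping through $L^p$-spaces, no Legendre-Clebsch condition and no projection formula. It applies to bounded Lipschitz domains and to symmetric, uniformly elliptic operators with bounded measurable coefficients.

**Key words.** Parabolic optimal control, box constraints, Lipschitz stability, supremum norm, truncation

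**AMS subject classifications.** 49K20, 49K40

## 1. Introduction.

Coercivity makes the solution of a linear-quadratic control problem Lipschitz stable in $L^2$. The analysis of nonlinear problems and of SQP methods often requires the same property in $L^\infty$; see, for example, Malanowski and Tröltzsch [9]. For parabolic equations with distributed, boundary and initial controls, it was established by Tröltzsch [13, Thm. 5.2].

The proof in [13] has three ingredients beyond $L^2$-stability. First, the solution operator is shown to gain integrability in every $L^r$, $r\ge2$. This takes complex interpolation, analytic semigroups, fractional powers and a duality argument. Second, a pointwise Legendre-Clebsch condition is deduced from coercivity, so that the controls obey a projection formula. Third, the exponent is raised step by step from $2$ to $\infty$, a technique which goes back to Alt, Sontag and Tröltzsch [1] and to [12]. The shortest later version known to us is that of Casas and Mateos [5, Thm. 3.3], for an abstract problem with a Tikhonov term. It is again a bootstrap on the projection formula, and the chain of $L^p$-mapping properties is a hypothesis there [5, Assumption 2.3].

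In this paper we dispense with all three ingredients. Two admissible controls remain admissible if their values are exchanged on a measurable set $S$. With these test functions, coercivity bounds the difference $z$ of two optimal controls *on* $S$ in terms of the perturbation and the values of $z$ *off* $S$ (Lemma 4.2). If $S$ is the whole domain, this is $L^2$-stability. If $S$ is the set where $|z|$ exceeds a suitable level, it forces $S$ to be a null set, and this is $L^\infty$-stability (Theorem 5.1).

From parabolic theory we use the energy estimate and the classical boundedness estimate for a single linear equation. Both are also taken from the literature in [13]. To show that no difficulty has been moved into a citation, section 6 gives the standard proof of the second one.

Several of our devices are old. Adding two variational inequalities is the stability argument of Lions and Stampacchia [8], also used in [13, Thm. 4.2]. Level sets come from the method of De Giorgi and Stampacchia [6], [11]. Splitting a control variation into a large and a small part resembles the decomposition principle used for second order conditions by Bonnans and Osmolovskii [3] and by Bayen, Bonnans and Silva [2]. Weighting a solution by $t$ is a common way to remove its initial value, and Hölder's inequality between $L^2$ and $L^\infty$ is routinely applied to bounded controls, as in [5, Remark 3.10]. We are not aware of an earlier proof of $L^\infty$-stability along the lines of Lemma 4.2 and section 5.

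## 2. The control problem.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, have boundary $\Gamma$. Fix $T>0$ and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. With the sign convention of [13], the state $y$ belonging to the controls $v,u,w$ solves

$$
\begin{array}{rcll}
y_t+\operatorname{div}(\mathcal A\nabla y)+d_y\,y&=&e_Q+d_v\,v&\text{in }Q,\\
\partial_\nu y+b_y\,y&=&e_\Sigma+b_u\,u&\text{on }\Sigma,\\
y(0)&=&e_\Omega+d_w\,w&\text{in }\Omega,
\end{array}\tag{2.1}
$$

where $\partial_\nu y=-\nu\cdot\mathcal A\nabla y$ and $\nu$ is the outer normal. The quadratic part of the objective is

$$
\begin{aligned}
\mathbf Q={}&\int_Q(F_{yy}y^2+2F_{yv}\,yv+F_{vv}v^2)\,dxdt+\int_\Sigma(G_{yy}y^2+2G_{yu}\,yu+G_{uu}u^2)\,d\sigma dt\\
&+\int_\Omega(q_T\,y(T)^2+E_{ww}w^2)\,dx .
\end{aligned}
$$

Subscripts on coefficients are only labels. Throughout the paper we assume (A1) and the condition (AC) below.

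**(A1)** $\Omega$ is a bounded Lipschitz domain. The matrix $\mathcal A=\mathcal A(x)$ is symmetric, bounded and measurable, and $-\xi\cdot\mathcal A(x)\xi\ge m_0|\xi|^2$ holds with some $m_0>0$ for all $\xi$ and almost all $x$. The functions $d_y,d_v,b_y,b_u,d_w$ and all coefficients of $\mathbf Q$ are bounded and measurable.

The $C^{2,\alpha}$-regularity of $\Gamma$ and $\mathcal A$ required in [13] will not be needed.

To treat the three controls together, let $X$ be the disjoint union of $Q$, $\Sigma$ and $\Omega$, with the finite measure $\mu$ given by $dxdt$, $d\sigma dt$ and $dx$. A function on $X$ is a triple $f=(f_Q,f_\Sigma,f_\Omega)$, and products are taken pointwise. We write $\|\cdot\|_r$ for the norm of $L^r(X)$ and $(\cdot,\cdot)$ for the inner product of $L^2(X)$. Put

$$
\begin{gathered}
z=(v,u,w),\qquad Y=(y,\,y|_\Sigma,\,y(T)),\qquad B=(d_v,b_u,d_w),\\
M=(F_{yy},G_{yy},q_T),\qquad C=(F_{yv},G_{yu},0),\qquad D=(F_{vv},G_{uu},E_{ww}).
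\end{gathered}
$$

Then $\mathbf Q=\mathbf Q(Y,z)=(MY,Y)+2(CY,z)+(Dz,z)$. It will matter that $C$ vanishes on $\Omega$.

A *perturbation* is a vector $\eta=(e,g,\gamma)\in L^2(X)^3$, and $\|\eta\|_r=\|e\|_r+\|g\|_r+\|\gamma\|_r$. In the notation of [13], $e=(e_Q,e_\Sigma,e_\Omega)$, $g=(g_Q,g_\Sigma,g_T)$ and $\gamma=(g_v,g_u,g_0)$. For given bounds $z_a\le z_b$ in $L^\infty(X)$, the problem reads

**(QP$_\eta$)** *minimize* $\ \tfrac12\mathbf Q(Y,z)+(g,Y)+(\gamma,z)\ $ *subject to* (2.1) *and*
$$z\in Z_{ad}=\{z\in L^2(X)\mid z_a\le z\le z_b\ \text{a.e.}\}.$$

Let $I\subset X$ be the set where $z_a=z_b$. The coercivity assumption is

**(AC)** For some $\delta>0$ we have $\mathbf Q(Y,z)\ge\delta\|z\|_2^2$ whenever $z\in L^2(X)$ vanishes on $I$ and $y$ solves (2.1) with $e=0$.

The version in [13] has the additional term $\delta\|y\|^2_{W(0,T)}$ on the right, so it implies ours.

## 3. Estimates for the state equation.

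The letter $c$ denotes constants that depend only on $T$, the data in (A1) and $\delta$. Let $V=H^1(\Omega)$ and $W(0,T)=\{y\in L^2(0,T;V)\mid y_t\in L^2(0,T;V')\}$. The latter space embeds continuously in $C([0,T];L^2(\Omega))$. The form

$$
a(t;y,\varphi)=\int_\Omega(-\nabla\varphi\cdot\mathcal A\nabla y+d_y\,y\varphi)\,dx+\int_\Gamma b_y\,y\varphi\,d\sigma
$$

is symmetric and bounded on $V$. The trace inequality $\|\varphi\|_{L^2(\Gamma)}^2\le c\|\varphi\|_V\|\varphi\|_{L^2(\Omega)}$ gives

$$
a(t;\varphi,\varphi)\ge\tfrac{m_0}2\|\varphi\|_V^2-c\|\varphi\|_{L^2(\Omega)}^2.\tag{3.1}
$$

We call $y\in W(0,T)$ a *weak solution with data* $f\in L^2(X)$ if

$$
\langle y_t,\varphi\rangle+a(t;y,\varphi)=\int_\Omega f_Q\,\varphi\,dx+\int_\Gamma f_\Sigma\,\varphi\,d\sigma,\qquad y(0)=f_\Omega\tag{3.2}
$$

for all $\varphi\in V$ and almost all $t$. Equation (2.1) is the case $f=Bz+e$. In view of (3.1), Lions' theorem [7, Chap. III, §1] applies.

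THEOREM 3.1. *For each $f\in L^2(X)$, problem (3.2) has exactly one solution, and $\|y\|_{W(0,T)}\le c\|f\|_2$. In particular, $\Lambda f=(y,y|_\Sigma,y(T))$ defines a bounded linear operator on $L^2(X)$.*

From now on we fix the exponent $s=N+2$.

THEOREM 3.2. *For all $f\in L^\infty(X)$,*

$$
\|\Lambda f\|_\infty\le c\,(\|f\|_s+\|f_\Omega\|_{L^\infty(\Omega)}).\tag{3.3}
$$

*In particular, $\Lambda$ is bounded on $L^\infty(X)$.*

This estimate is classical; see Casas [4], Raymond and Zidani [10], and section 6. At the final time, the last term of (3.3) can be avoided.

COROLLARY 3.3. *If $y$ solves (3.2) with $f\in L^\infty(X)$, then*

$$
\|y(T)\|_{L^\infty(\Omega)}\le c\,(\|f\|_s+\|\Lambda f\|_s).\tag{3.4}
$$

*Proof:* The function $ty$ is the weak solution with the bounded data $(tf_Q+y,\,tf_\Sigma,\,0)$, and its final value is $Ty(T)$. Apply (3.3) to it. □

For $h\in L^2(X)$, let $p\in W(0,T)$ solve the backward problem

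$$
-\langle p_t,\varphi\rangle+a(t;p,\varphi)=\int_\Omega h_Q\,\varphi\,dx+\int_\Gamma h_\Sigma\,\varphi\,d\sigma,\qquad p(T)=h_\Omega.\tag{3.5}
$$

Testing (3.2) with $p$ and (3.5) with $y$, subtracting and integrating over $(0,T)$, we find that the adjoint of $\Lambda$ is $\Lambda^*h=(p,p|_\Sigma,p(0))$. Reversing time turns (3.5) into a problem of type (3.2). Hence Theorems 3.1 and 3.2 also hold for $p$ and $\Lambda^*$.

## 4. The exchange inequality and $L^2$-stability.

For any $z\in L^2(X)$, admissible or not, and any perturbation $\eta$, define successively

$$
Y=\Lambda(Bz+e),\qquad P=\Lambda^*(MY+Cz+g),\qquad R=CY+BP+\gamma.\tag{4.1}
$$

Here $Y$ represents the state, and $P=(p,p|_\Sigma,p(0))$ represents the *adjoint state* $p$ of [13, (4.1)]. We write $Y(z,\eta)$, $P(z,\eta)$, $R(z,\eta)$ to display the arguments. These three maps are linear in the pair $(z,\eta)$ and bounded in the $L^2$-norms.

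LEMMA 4.1. *For every $\eta\in L^2(X)^3$, problem* (QP$_\eta$) *has a unique optimal control $z$, and*

$$
(Dz+R(z,\eta),\,\zeta-z)\ge0\qquad\forall\zeta\in Z_{ad}.\tag{4.2}
$$

*Proof:* After eliminating $Y$, the objective is a continuous quadratic functional of $z$. Differences of admissible controls vanish on $I$, so (AC) makes it strictly convex on $Z_{ad}$. This set is nonempty, convex and weakly compact, hence there is a unique minimizer. The derivative of the functional in a direction $\xi$ equals

$$
(MY+Cz+g,\,\Lambda(B\xi))+(Dz+CY+\gamma,\,\xi)=(Dz+R(z,\eta),\,\xi),
$$

which gives (4.2). □

For $\eta=0$ and $\xi=z$, the left side of the last identity is $\mathbf Q(Y,z)$. Thus (AC) can be written as

$$
(D\xi+R(\xi,0),\,\xi)\ge\delta\|\xi\|_2^2\qquad\text{for all }\xi\in L^2(X)\text{ vanishing on }I.\tag{4.3}
$$

LEMMA 4.2. *Let $z_i$ be optimal for* (QP$_{\eta_i}$), *$i=1,2$, and put $z=z_1-z_2$, $\eta=\eta_1-\eta_2$. Then every measurable $S\subset X$ satisfies*

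$$
\delta\int_S z^2\,d\mu\le-\int_S R(\chi_{X\setminus S}\,z,\,\eta)\,z\,d\mu.\tag{4.4}
$$

*Proof:* Let $\xi=\chi_Sz$. The controls $z_1-\xi$ and $z_2+\xi$ arise from $z_1$ and $z_2$ by exchanging their values on $S$, so both are admissible. Insert them in (4.2) for $z_1$ and $z_2$, respectively, and add. The result is

$$
(Dz+R(z,\eta),\,\xi)\le0 .
$$

Since $D$ acts pointwise, $(Dz,\xi)=(D\xi,\xi)$. By linearity, $R(z,\eta)=R(\xi,0)+R(z-\xi,\eta)$. Therefore

$$
(D\xi+R(\xi,0),\,\xi)\le-(R(z-\xi,\eta),\,\xi).
$$

As $\xi$ vanishes on $I$, (4.3) yields the claim. □

The choice $S=X$ gives $\delta\|z\|_2\le\|R(0,\eta)\|_2$, and with it the $L^2$-estimate

$$
\|z_1-z_2\|_2\le c\,\|\eta_1-\eta_2\|_2.\tag{4.5}
$$

## 5. $L^\infty$-stability.

We now choose a level set for $S$.

THEOREM 5.1. *Assume* (A1) *and* (AC). *There is a constant $l_\infty$ such that, for all $\eta_1,\eta_2\in L^\infty(X)^3$, the optimal controls $z_i=(v_i,u_i,w_i)$ of* (QP$_{\eta_i}$), *their states $Y_i=(y_i,y_i|_\Sigma,y_i(T))$ and their adjoint states $P_i=(p_i,p_i|_\Sigma,p_i(0))$ satisfy*

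$$
\|z_1-z_2\|_\infty+\|Y_1-Y_2\|_\infty+\|P_1-P_2\|_\infty\le l_\infty\,\|\eta_1-\eta_2\|_\infty.\tag{5.1}
$$

The left side bounds each of the seven norms estimated in [13, Thm. 5.2].

*Proof:* Put $z=z_1-z_2$ and $\eta=\eta_1-\eta_2=(e,g,\gamma)$. Then $Y_1-Y_2=Y(z,\eta)$ and $P_1-P_2=P(z,\eta)$. If $\eta=0$, all differences vanish. Otherwise we divide $(z,\eta)$ by $\|\eta\|_\infty$, which preserves (4.4) and (4.5). So we may assume $\|\eta\|_\infty=1$ and $\|z\|_2\le c$.

a) *Truncation.* Let $k\ge1$ be a number to be fixed in c). The constants $c$ and $c_0$ below do not depend on $k$. Define

$$
\kappa=\begin{cases}k^{N+2}&\text{on }Q\cup\Sigma,\\ k^{N+1}&\text{on }\Omega,\end{cases}\qquad\quad S=\{|z|>\kappa\},\qquad\hat z=\chi_{X\setminus S}\,z .
$$

The quantities (4.1) belonging to $(\hat z,\eta)$ are given by

$$
f=B\hat z+e,\quad\hat Y=\Lambda f,\quad h=M\hat Y+C\hat z+g,\quad\hat P=\Lambda^*h,\quad\hat R=C\hat Y+B\hat P+\gamma .
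$$

We have $\|\hat z\|_2\le c$ and $\|\hat z\|_\infty\le k^{N+2}$, and $\Lambda$ is bounded on $L^2(X)$ and on $L^\infty(X)$. Hence $f$, $\hat Y$ and $h$ have $L^2$-norm at most $c$ and $L^\infty$-norm at most $ck^{N+2}$. Since $s=N+2$, the inequality $\|\varphi\|_s^s\le\|\varphi\|_2^2\,\|\varphi\|_\infty^N$ shows that

$$
\|f\|_s+\|\hat Y\|_s+\|h\|_s\le c\,k^N.\tag{5.2}
$$

b) *Estimate of $\hat R$.* On $\Omega$ we have $|f|\le ck^{N+1}$. Thus (3.3), (3.4) and (5.2) give

$$
\|\hat Y\|_\infty\le c\,k^{N+1},\qquad\|\hat Y_\Omega\|_{L^\infty(\Omega)}\le c\,k^N .
$$

Because $C=0$ on $\Omega$, the second bound implies $\|h_\Omega\|_{L^\infty(\Omega)}\le ck^N$. Now (3.3) for $\Lambda^*$ and (5.2) give

$$
\|\hat P\|_\infty\le c\,k^N .
$$

Consequently $|\hat R|\le ck^{N+1}$ on $Q\cup\Sigma$. On $\Omega$ the term $C\hat Y$ is absent, so $|\hat R|\le ck^N$ there. In other words,

$$
|\hat R|\le\frac{c_0}{k}\,\kappa\qquad\text{a.e. on }X.\tag{5.3}
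$$

c) *Conclusion.* Take $k=\max\{1,c_0/\delta\}$. By (4.4) and (5.3),

$$
\int_S z^2\,d\mu\le\int_S\kappa\,|z|\,d\mu .
$$

But $z^2>\kappa|z|$ on $S$. Therefore $\mu(S)=0$, that is, $z=\hat z$. It follows that $Y(z,\eta)=\hat Y$ and $P(z,\eta)=\hat P$, and the bounds in a) and b) yield (5.1) with $l_\infty=c\,k^{N+2}$. □

**Remark:** The level on $\Omega$ is lower than on $Q\cup\Sigma$ because an initial control reaches the state near $t=0$ without being smoothed. From there it acts on $v$ and $u$ through $F_{yv}$ and $G_{yu}$.

## 6. The boundedness estimate.

For completeness we prove Theorem 3.2 under (A1). The argument is the usual one of De Giorgi and Stampacchia, cf. [6, Chaps. II, III], and makes no reference to the control problem. We use the trace embedding $W^{1,1}(\Omega)\to L^1(\Gamma)$ and the Gagliardo-Nirenberg inequality

$$
\int_\Omega|\varphi|^{2+4/N}dx\le c\,\|\varphi\|_V^2\,\|\varphi\|_{L^2(\Omega)}^{4/N},\qquad\varphi\in V .
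$$

*Proof of Theorem 3.2:* a) Put $X_0=Q\cup\Sigma$, $r=2+2/N$ and $[\varphi]=\|\varphi\|_{L^\infty(0,T;L^2(\Omega))}+\|\varphi\|_{L^2(0,T;V)}$. Since $2r-2=2+4/N$, integrating the last inequality in time gives $\|\varphi\|_{L^{2r-2}(Q)}\le c[\varphi]$. The trace embedding, applied to $|\varphi(t)|^r$, and the Cauchy-Schwarz inequality then give

$$
\int_{X_0}|\varphi|^r\,d\mu\le c\int_Q|\varphi|^{r-1}(|\varphi|+|\nabla\varphi|)\,dxdt\le c\,[\varphi]^r.\tag{6.1}
$$

b) By linearity we may assume $\|f\|_s+\|f_\Omega\|_{L^\infty(\Omega)}\le1$. For $j\ge1$ let

$$
\varphi=(y-j)^+,\qquad\psi(j)=\mu(X_0\cap\{y>j\})^{1/r}.
$$

As $\varphi(0)=0$, the chain rule in $W(0,T)$ gives $\int_0^\tau\langle y_t,\varphi\rangle\,dt=\frac12\|\varphi(\tau)\|^2_{L^2(\Omega)}$. Moreover, $y=\varphi+j$ wherever $\varphi>0$. Testing (3.2) with $\varphi$, we therefore get for all $\tau\le T$

$$
\tfrac12\|\varphi(\tau)\|_{L^2(\Omega)}^2+\int_0^\tau a(t;\varphi,\varphi)\,dt\le c\int_{X_0}(|f|+j)\,\varphi\,d\mu .
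$$

By (3.1) and Gronwall's lemma, $[\varphi]^2$ is bounded by a constant times the right side. With (6.1) and Hölder's inequality we obtain

$$
\|\varphi\|_{L^r(X_0)}^2\le c\,j\,\|\varphi\|_{L^r(X_0)}\,\psi(j)^\beta,\qquad\beta=r\Big(1-\frac1s-\frac1r\Big)=1+\frac2{N(N+2)} .
$$

For $i>j$ we have $\varphi\ge i-j$ on $\{y>i\}$, hence

$$
(i-j)\,\psi(i)\le\|\varphi\|_{L^r(X_0)}\le c\,j\,\psi(j)^\beta.\tag{6.2}
$$

c) For $K\ge1$ set $\psi_n=\psi(K(2-2^{-n}))$. Then (6.2) gives $\psi_{n+1}\le c_12^n\psi_n^\beta$, with $c_1$ independent of $K$. Theorem 3.1 and (6.1) show that $\psi_0\le\|y\|_{L^r(X_0)}/K\le c/K$. Put $\rho=2^{-1/(\beta-1)}<1$ and fix $K$, independently of $f$, so large that $c_1\psi_0^{\beta-1}\le\rho$. Since $2\rho^\beta=\rho$, induction gives $\psi_n\le\psi_0\rho^n\to0$.

Thus $y\le2K$ a.e. on $Q$ and on $\Sigma$, and the same holds for $-y$. Finally, $y\in C([0,T];L^2(\Omega))$ implies $|y(T)|\le2K$ a.e. in $\Omega$. This proves (3.3). □
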